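# Limits to destructive information interference in excitatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared active bath makes Brownian particles statistically dependent, and their interactions can add to this information or mask it. For two linearly coupled particles, excitation always interferes constructively with the bath, but simulations show that this rule fails for saturating activation functions. Here we ask whether excitation can leave less information than the bath would create on its own. We consider identical particles with symmetric nonnegative couplings and a common Ornstein–Uhlenbeck force, and we measure their dependence by the total correlation. For two particles, and for uniform all-to-all networks, we prove that no smooth sigmoidal activation can do so, at any temperature. The resulting bound on destructive interference is reached in the limit of a strong bath. Networks with unequal total inputs violate the bound at low temperature, even with linear couplings. For networks with equal total inputs, we find a sharp threshold in the low-temperature limit: the bound holds for every sigmoid and every bath if and only if the second eigenvalue of the coupling matrix is at most half the first. In this limit a ring of six particles always obeys the bound, while a ring of seven need not.

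## I. Introduction

The components of a physical or biological system can be dependent because they interact or because they experience the same environment. These two sources rarely add up. In neural circuits, for instance, inhibitory feedback removes much of the correlation produced by shared input [1]. Excitatory feedback is expected to do the opposite, since both it and the input push the components in the same direction.

Nicoletti and Busiello quantified this interplay by splitting the mutual information into an internal term, an environmental term, and a remainder called information interference [2,3]. For two linearly coupled particles in an active bath, they showed that the interference has the sign of the coupling [4]. They also found numerically that a positive coupling can interfere destructively when it acts through a hyperbolic tangent. The only general restriction on destructive interference given there is that the total information is nonnegative. Later studies treat linearized systems with correlated noise and switching environments [5], and higher-order dependencies, exactly for linear interactions and otherwise by simulation [6]. We are not aware of a nonperturbative sign rule for the nonlinear model.

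In this work, we ask which information an excitatory interaction is able to destroy. Can the loss exceed the internal term, so that the particles share less information than if they did not interact at all? We first solve the harmonic case. We then show that sigmoidal activations never produce such a loss in a pair or in a uniform all-to-all network. Finally, for symmetric networks with equal total inputs, we show that the answer in the low-temperature limit is decided by a single eigenvalue.

Several of our tools are known. We use the Gaussian-copula bound on information [7,8], Gaussian integration by parts in the spirit of the density formula of Ref. [9], synchronization in order-preserving systems [10], and the decomposition into synchronous and transverse modes [11]. The new step is a comparison between the entropy that excitation adds to each particle and the entropy that it adds to their differences.

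## II. Information in a network driven by an active environment

We consider $N\ge2$ particles evolving as

$$
dx_i=\Big[-x_i+\sum_jG_{ij}f(x_j)+\eta\Big]dt+\sqrt2\,\varepsilon\,dW_i ,
\qquad
\alpha\,d\eta=-\eta\,dt+\sqrt{2\kappa(1+\alpha)}\,dB . \tag{1}
$$

The Brownian motions $W_i$ and $B$ are independent, and $\varepsilon^2>0$ is the temperature. The bath has correlation time $\alpha>0$ and variance $D_\gamma=\kappa(1+\alpha)/\alpha$, with $\kappa>0$. The white-noise case $\alpha=0$ and the case $\varepsilon=0$ will appear as limits in the proofs.

The matrix $G$ is symmetric, with nonnegative entries and zero diagonal. We normalize its eigenvalues as $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_N$. The network is *regular* if all particles receive the same total input, $G\mathbf 1=\mathbf 1$. It is *complete* if $G_{ij}=1/(N-1)$ for $i\ne j$.

We call $f$ a *sigmoid* if it is bounded, nondecreasing and nonconstant, with a Lipschitz derivative. Then $f'$ is bounded and vanishes at infinity. The symmetric models of Ref. [4] correspond to $N=2$, with $f(x)=gx$ or $f(x)=g\tanh x$.

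We measure dependence by the stationary total correlation

$$
I=\sum_ih(x_i)-h(x_1,\dots,x_N), \tag{2}
$$

where $h$ is the differential entropy. For $N=2$ this is the mutual information.

### A. Information from the environment

Let $x^0$ be the stationary solution with $f=0$. Each $x^0_i$ is the sum of its own thermal Ornstein–Uhlenbeck process and the common term $s_0(t)=\int_0^\infty e^{-u}\eta(t-u)\,du$, which has variance $\kappa$. Hence

$$
\langle x^0_j(t)\,x^0_i(0)\rangle=\kappa\,r(t)+\varepsilon^2\delta_{ij}e^{-|t|},
\qquad r(t)\ge e^{-|t|}. \tag{3}
$$

The inequality holds because $\kappa(\dot r+r)=\langle\eta(t)s_0(0)\rangle\ge0$ for $t>0$. The information created by the bath alone is

$$
I^{\rm env}=E(\kappa/\varepsilon^2),\qquad E(k)=\frac N2\log(1+k)-\frac12\log(1+Nk), \tag{4}
$$

and $E$ is strictly increasing for $k\ge0$.

### B. Interference and masking

Let $I^{\rm int}$ be the value of $I$ at $\kappa=0$. As in Refs. [3,4], the interference $\Xi$ is defined by $I=I^{\rm int}+I^{\rm env}+\Xi$. Nonnegativity of $I$ gives $\Xi\ge-I^{\rm int}-I^{\rm env}$. We study the stronger bound

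$$
\Xi\ge-I^{\rm int},\qquad\text{that is,}\qquad I\ge I^{\rm env}. \tag{5}
$$

When it fails, we say that the interactions *mask the environment*.

## III. Information interference in harmonic potentials

We begin with linear couplings, for which the sign rule of the pair extends exactly to the regular networks.

**Theorem 1.** *Let $f(x)=gx$ with $0<g<1$. If $G$ is regular, then $\Xi>0$ for all $\kappa,\alpha,\varepsilon>0$. Otherwise, for fixed $\kappa,\alpha>0$,*

$$
I-I^{\rm env}=-(\nu-1)\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0), \tag{6}
$$

*where $\nu\ge2$ is the dimension of the span of $\mathbf 1,G\mathbf 1,G^2\mathbf 1,\dots$*

*Proof.* The stationary covariance is $\varepsilon^2C+Q$. Here $C=(1-gG)^{-1}$, and $Q$ is the covariance of $\int_0^\infty e^{-(1-gG)t}\mathbf 1\,\eta(-t)\,dt$.

If $G$ is regular, then $Q=\kappa_g\mathbf 1\mathbf 1^T/(1-g)$, with $\kappa_g=\kappa(1+\alpha)/[1+\alpha(1-g)]>\kappa$. Writing $k=\kappa_g/\varepsilon^2$, we obtain

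$$
I-I^{\rm int}=\frac12\sum_i\log\Big[1+\frac{k}{(1-g)C_{ii}}\Big]-\frac12\log(1+Nk).
$$

Since $(1-g)C_{ii}\le1$, this is at least $E(k)>I^{\rm env}$.

In general, the bath has a positive spectral density, so $u^TQu=0$ exactly when $u^Te^{gGt}\mathbf 1$ vanishes identically. Thus $Q$ has rank $\nu$ and a positive diagonal, and $I=(N-\nu)\log(1/\varepsilon)+O(1)$. Subtracting Eq. (4) gives Eq. (6). ∎

With unequal inputs, the particles filter the history of the bath in different ways, and their positions stay apart as the temperature vanishes. From now on we assume that $G$ is regular and that $f$ is a sigmoid.

## IV. Information interference in nonlinear force fields

For sigmoids, $\Xi$ can be negative. Nevertheless, Eq. (5) survives in complete networks, including the pair of Ref. [4].

**Theorem 2.** *Let $G$ be complete and $f$ a sigmoid. Then $I^{\rm int}>0$, and $\Xi>-I^{\rm int}$ for all $\kappa,\alpha,\varepsilon>0$. Moreover, $\Xi\to-I^{\rm int}$ as $\kappa\to\infty$ at fixed $\alpha$ and $\varepsilon$.*

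The slope of $f$ can be arbitrarily large, so bistable systems are included. We prove the theorem in four steps, whose tools will also be used in Sec. V.

### A. The stationary state

Let $M=\sup|f|$. The offset $y=x-x^0$ solves

$$
\dot y=-y+Gf(x^0+y), \tag{7}
$$

with $f$ applied componentwise. The cube $[-M,M]^N$ is invariant and contains every stationary offset. By the comparison principle for cooperative equations, solutions are nondecreasing in their initial value and in the path $x^0$. Hence the solutions started from $\pm M\mathbf 1$ at time $-t$ converge monotonically as $t\to\infty$. Their limits $y^\pm$ are the largest and smallest solutions that stay in the cube at all times.

These limits coincide almost surely. Add to $\eta$ a smooth pulse supported in $[0,1]$ that raises $x^0(1)$ by $2M\mathbf 1$. At time $1$, the lowest trajectory with the pulse lies above the highest trajectory without it, and this order persists. By the Cameron–Martin theorem, the pulse does not change almost sure time averages. Ergodicity gives $\langle y^-\rangle\ge\langle y^+\rangle$, and therefore $y^-=y^+$.

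We may thus take $x=x^0+y^+$ as the stationary state. The argument also applies when $\varepsilon=0$ or $\alpha=0$. When $\kappa=0$, we add the pulse to the thermal noises instead.

### B. Broadening of a single particle

**Lemma 1.** *Let $X$ be a square-integrable function of a standard Gaussian $\zeta$ and of variables independent of $\zeta$. Suppose that $X$ is nondecreasing in $\zeta$, with $\partial_\zeta X\ge\sigma\omega$ almost surely, where $\sigma>0$ is constant and $\omega\ge1$ is random. Then $\langle\omega\rangle<\infty$, there is a 1-Lipschitz map $\mathcal T$ with $\mathcal T(X)\sim\mathcal N(0,\sigma^2)$, and*

$$
h(X)\ge\tfrac12\log(2\pi e\sigma^2)+\langle\log w(X)\rangle,\qquad w(X)=\langle\omega\mid X\rangle . \tag{8}
$$

*Proof.* Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $F$ be the distribution function of $X$. For nondecreasing $H$, integration by parts gives $\langle H'(\zeta)\rangle\le\langle\zeta H(\zeta)\rangle$. In particular, $\sigma\langle\omega\rangle\le\langle\zeta X\rangle<\infty$. For every smooth, bounded, nondecreasing $\psi$,

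$$
\sigma\langle\omega\,\psi'(X)\rangle\le\langle\zeta\,\psi(X)\rangle
=\int\psi'(a)\,\langle\zeta\,1_{X>a}\rangle\,da
\le\int\psi'(a)\,\phi\big(\Phi^{-1}(F(a))\big)\,da .
$$

The last step holds because, among events of a given probability, a half-line maximizes the integral of $\zeta$. It follows that $X$ has a density $p_X$, with $\sigma w\,p_X\le\phi\circ\Phi^{-1}\circ F$. The map $\mathcal T=\sigma\Phi^{-1}\circ F$ therefore satisfies $0\le\mathcal T'\le1/w\le1$. Equation (8) follows from $h(X)=h(\mathcal T(X))-\langle\log\mathcal T'(X)\rangle$. ∎

To apply the lemma, set $\sigma^2=\kappa+\varepsilon^2$ and $\zeta=x_i^0(0)/\sigma$. Gaussian regression writes $x^0(t)$ as $c(t)\zeta$ plus a process independent of $\zeta$. By Eq. (3), all components of $c(t)$ are nonnegative, so $y^+$ is nondecreasing in $\zeta$. Hence $x_i(0)=\sigma\zeta+y_i^+(0)$ satisfies Lemma 1 with $\omega=1$.

### C. The bound

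In a complete network the particles are exchangeable, so one map $\mathcal T$ serves for all of them. The bath cancels in $x_i-x_j$, and Itô's formula at stationarity gives

$$
\langle(x_i-x_j)^2\rangle=2\varepsilon^2-\frac{\langle(x_i-x_j)\,[f(x_i)-f(x_j)]\rangle}{N-1}<2\varepsilon^2 . \tag{9}
$$

The inequality is strict because $f$ is nonconstant and the stationary law has full support.

The variables $u_i=\mathcal T(x_i)$ have Gaussian marginals of variance $\sigma^2$, and $\langle(u_i-u_j)^2\rangle<2\varepsilon^2$. Their common correlation coefficient therefore satisfies $\rho>\kappa/\sigma^2$. Applying a map to each coordinate cannot increase the total correlation. Moreover, the joint entropy of $u$ is at most that of a Gaussian vector with the same covariance. Thus

$$
I\ge-\tfrac12\log\big[(1-\rho)^{N-1}(1+(N-1)\rho)\big]=E\Big(\frac{\rho}{1-\rho}\Big)>I^{\rm env}. \tag{10}
$$

At $\kappa=0$, the same argument gives $I^{\rm int}>0$.

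### D. The limit of a strong bath

We need a way to pass entropies to a limit.

**Lemma 2.** *Let $Z_n$ take values in $\mathbb R^d$ and $\mathcal R_n$ in a Polish space, with $(Z_n,\mathcal R_n)\to(Z,\mathcal R)$ in law. Suppose that $\sup_n\langle|Z_n|^q\rangle<\infty$ for some $q>0$, and that $h(Z_n|\mathcal R_n)$ converges to the finite value $h(Z|\mathcal R)$. Then $h(Z_n)\to h(Z)$.*

*Proof.* Relative entropy is lower semicontinuous. Applied to $I(Z_n;\mathcal R_n)=h(Z_n)-h(Z_n|\mathcal R_n)$, this gives $\liminf h(Z_n)\ge h(Z)$. Applied to the divergence from the density proportional to $e^{-|z|^{q/2}}$, it gives $\limsup h(Z_n)\le h(Z)$, because the moments of order $q/2$ converge. ∎

The following construction applies to every regular network. Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and define

$$
x=\bar x\,\mathbf 1+\varepsilon\Delta,\qquad\Delta=\Pi x/\varepsilon,\qquad Z=(\bar x/\sqrt\kappa,\Delta).
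$$

Choose a smooth pulse $\beta\ge0$ of unit integral, supported in $(-t_0,0)$. Project $\dot B$ onto $\beta+\alpha\dot\beta$, and project $\Pi\dot W$ onto $\beta$. This splits off from the random force a term $\beta(t)(\sqrt\kappa\,\xi_0\mathbf 1+\varepsilon\xi)$. The vector $(\xi_0,\xi)\in\mathbb R\times\mathbf 1^\perp$ is a nondegenerate Gaussian, independent of the remaining noise $\mathcal R$. Its law depends only on $\alpha$, and does so continuously.

The derivative of $x(0)$ with respect to the amplitude of the pulse is

$$
\mathcal J=\int R(0,t)\,\beta(t)\,dt,
$$

where $R$ is the propagator of $-1+G\,\mathrm{diag}f'(x)$. We fix $t_0$ so small that $\|\mathcal J-1\|\le1/2$ along every path. Then $(\xi_0,\xi)\mapsto Z$ is a diffeomorphism for fixed $\mathcal R$. Since $R$ has nonnegative entries and $R_{ii}(0,t)\ge e^{t}$, we also have $(\mathcal J\mathbf 1)_i\ge e^{-t_0}$. A change of variables gives

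$$
h(Z|\mathcal R)=h(\xi_0,\xi)+\langle\log\det\mathcal J\rangle,\qquad
h(x_i/\sqrt\kappa\,|\,\mathcal R,\xi)=h(\xi_0)+\langle\log(\mathcal J\mathbf 1)_i\rangle . \tag{11}
$$

Both logarithms are uniformly bounded.

Now let $\kappa\to\infty$ with the Brownian motions fixed. At each time, almost surely, all $x_j/\sqrt\kappa$ tend to the same nonzero limit. Hence $f'(x_j)\to0$ and $\Pi f(x)\to0$. By Eq. (7) and dominated convergence, $\Pi y\to0$. Consequently $Z$, $x_i/\sqrt\kappa$ and $\mathcal J$ have the same limits as for $f=0$. Their second moments are bounded, so Eq. (11) and Lemma 2 give $I-I^{\rm env}\to0$. This completes the proof of Theorem 2. ∎

For $f=g\tanh$, the simulations of Ref. [4] found destructive interference at positive $g$ only when $g$ was large enough. Theorem 2 shows that it occurs for every $g>0$ once the bath is sufficiently strong. The loss approaches the internal information and never exceeds it.

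## V. Information interference in regular networks

Equation (9) uses completeness. In other regular networks, excitation can amplify the differences between particles, and we must compare this amplification with the broadening of each marginal.

**Theorem 3.** *Let $G$ be symmetric and regular, and fix $\kappa>0$.*

*(a) If $\lambda_2\le1/2$, then for every sigmoid and every $\alpha>0$, the limit of $I-I^{\rm env}$ as $\varepsilon\to0$ exists and is positive.*

*(b) If $\lambda_2>1/2$, there is a sigmoid such that $\limsup_{\varepsilon\to0}(I-I^{\rm env})<0$ for every sufficiently small $\alpha>0$.*

A nearest-neighbor ring has $\lambda_2=\cos(2\pi/N)$, so it falls under (a) exactly when $N\le6$. The $d$-dimensional hypercube has $\lambda_2=1-2/d$, so it falls under (a) exactly when $d\le4$.

### A. The low-temperature limit

At $\varepsilon=0$, the stationary state of Sec. IV A is $x=s\mathbf 1$, where $\dot s=-s+f(s)+\eta$. We define

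$$
A(t)=\int_{-t}^0f'(s(u))\,du,\qquad v(\lambda)=2\int_0^\infty e^{-2t+2\lambda A(t)}\,dt . \tag{12}
$$

Given the path of $s$, let $\Delta^*\in\mathbf 1^\perp$ have independent centered Gaussian components along the eigenvectors of $G$, with variances $v(\lambda_2),\dots,v(\lambda_N)$. Let $\Delta^0=\Pi x^0/\varepsilon$, which is a standard Ornstein–Uhlenbeck process. Variables without a time argument are evaluated at time $0$.

**Lemma 3.** *Fix $\kappa$, let $(\varepsilon,\alpha)\to(0,\alpha_*)$ with $0\le\alpha_*<\infty$, and define $s$ at $\alpha_*$. Put $\lambda_+=\max(\lambda_2,0)$. If $\lambda_+\langle f'(s)\rangle<1$, then $I-I^{\rm env}\to\Gamma$, where*

$$
\Gamma=(N-1)\,[h(s)-h(s_0)]-[h(\Delta^*|s)-h(\Delta^0)] . \tag{13}
$$

*Proof.* We use the same Brownian motions for all parameters. Then $x^0\to s_0\mathbf 1$, both locally uniformly almost surely and in mean square. The offsets are bounded and uniformly Lipschitz in time, and every limit point solves the limiting Eq. (7). By uniqueness, $x\to s\mathbf 1$ locally uniformly.

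Let $m_j$ be the secant slope of $f$ between $\bar x$ and $x_j$, and set $S=G\,\Pi\,\mathrm{diag}(m_j)$. This matrix is bounded, and

$$
d\Delta=(S-1)\Delta\,dt+\sqrt2\,\Pi\,dW . \tag{14}
$$

If $L$ is the Lipschitz constant of $f'$, the propagator $R_\perp$ of Eq. (14) on $\mathbf 1^\perp$ satisfies

$$
\|R_\perp(0,-t)\|\le\exp\int_{-t}^0a(x(u))\,du,\qquad a(x)=\lambda_+f'(\bar x)+L|\Pi x|-1 .
$$

We need this bound to decay uniformly in the parameters. Divide the past into blocks of length $\ell$. Let $U_k$ be the supremum of $\int a(x^0+y)\,dt$ on block $k$, over all solutions of Eq. (7) that start the block in the cube.

At the limiting parameters, these solutions lie between the two synchronous solutions started from $\pm M\mathbf 1$. By Sec. IV A, both approach the stationary solution in mean. Hence $\langle U_k\rangle/\ell\to\lambda_+\langle f'(s)\rangle-1<0$ as $\ell\to\infty$, and we fix $\ell$ so that $\langle U_k\rangle<0$. By Grönwall's inequality, $U_k$ is a Lipschitz function of $x^0$ in the $L^2$ norm on its block. Thus $\langle U_k\rangle\le-c<0$ for all nearby parameters.

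The sum $U_1+\dots+U_n$ has Lipschitz constant $O(\sqrt n)$. The covariance operator of $x^0$ has norm at most $2\varepsilon^2+2N\kappa(1+\alpha)$, the maximum of its spectral density. We use the Gaussian concentration inequality [12]: a $\Lambda$-Lipschitz function $H$ of a Gaussian vector with covariance at most $\varsigma^2$ satisfies $\langle e^{q(H-\langle H\rangle)}\rangle\le e^{q^2\Lambda^2\varsigma^2/2}$. For a small fixed $q\in(0,1)$, it gives

$$
\langle\|R_\perp(0,-n\ell)\|^q\rangle\le e^{-c'n},
$$

with $c'>0$ independent of the parameters.

For each $\varepsilon>0$ the process $\Delta-\Delta^0$ is bounded, so variation of constants gives

$$
\Delta(0)=\Delta^0(0)+\int_{-\infty}^0R_\perp(0,t)\,S(t)\,\Delta^0(t)\,dt .
$$

By the Cauchy–Schwarz inequality, the contribution of block $n$ has a moment of order $q/2$ that is $O(e^{-c'n/2})$. Therefore $\langle|\Delta|^{q/2}\rangle$ is uniformly bounded, and the distant past is uniformly negligible. Since $S\to f'(s)G$ on $\mathbf 1^\perp$, the vector $\Delta$ converges in probability to the stationary solution of the limiting Eq. (14). This solution has the conditional law that defines $\Delta^*$.

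Finally, for fixed $\mathcal R$, the limiting map $(\xi_0,\xi)\mapsto(s/\sqrt\kappa,\Delta^*)$ is triangular. Its diagonal derivatives are $\int e^{-t+\lambda_kA(t)}\beta(-t)\,dt$ for $k=1,\dots,N$. Their product is the limit of $\det\mathcal J$, and the first is the limit of $(\mathcal J\mathbf 1)_i$. So the conditional entropies in Eq. (11) converge to those of the limit. Lemma 2 gives $h(\bar x,\Delta)\to h(s,\Delta^*)$ and $h(x_i)\to h(s)$. Substituting into Eq. (2) and subtracting the case $f=0$ proves Eq. (13). ∎

### B. Networks below the threshold

We return to the regression of Sec. IV B, now at $\varepsilon=0$ and with $\zeta=s_0(0)/\sqrt\kappa$. Increase $\zeta$ by $\delta>0$. The path $s_0$ increases by $\sqrt\kappa\,r(t)\delta$, and the offset increases by some $\delta y(t)\ge0$. Let $m(t)\ge0$ be the secant slope of $f$ between the two trajectories. For $t\le0$, put $u(t)=\sqrt\kappa\,e^t\delta+\delta y(t)$. Equations (3) and (7) give

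$$
\dot u\ge(m-1)\,u+2\sqrt\kappa\,e^t\delta .
$$

Here $u\ge0$, and $u(0)$ is the increase of $s(0)$. We integrate this inequality and let $\delta\downarrow0$. The largest solution $y^+$ is right-continuous in $\zeta$, so $m\to f'(s)$. Fatou's lemma yields

$$
\partial_\zeta s\ge2\sqrt\kappa\int_0^\infty e^{-2t+A(t)}\,dt=\sqrt\kappa\;v(1/2). \tag{15}
$$

Lemma 1 therefore applies with $\omega=v(1/2)\ge1$. In particular $\langle v(1/2)\rangle<\infty$, which by Jensen's inequality forces $\langle f'(s)\rangle<2$. If $\lambda_2\le1/2$, the hypothesis of Lemma 3 is satisfied.

Put $w(s)=\langle v(1/2)\mid s\rangle$. Equation (8) gives $h(s)-h(s_0)\ge\langle\log w\rangle$. Since $v$ is nondecreasing in $\lambda$, each component of $\Delta^*$ has variance at most $w(s)$ given $s$. Thus $h(\Delta^*|s)-h(\Delta^0)\le\frac{N-1}2\langle\log w\rangle$, and

$$
\Gamma\ge\frac{N-1}{2}\,\langle\log w(s)\rangle . \tag{16}
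$$

The map $\xi_0\mapsto s$ is continuous and onto $\mathbb R$, so $s$ has full support and $\langle f'(s)\rangle>0$. The right-hand side of Eq. (16) is then positive, which proves Theorem 3(a). ∎

Equation (15) also explains the threshold. The broadening of a particle is controlled by a response, which contains the amplification $e^{A}$. The spread of a transverse mode is controlled by a variance, which contains $e^{2\lambda A}$. The two balance at $\lambda=1/2$.

### C. Networks above the threshold

When $\lambda_2>1/2$, we exploit this mismatch through rare bursts of strong amplification, reminiscent of the bubbling of synchronized oscillators [13]. By rescaling positions, we may take $\kappa=1$. It suffices to find a sigmoid with $\langle f'(s)\rangle<1$ and $\Gamma<0$ at $\alpha_*=0$. Lemma 3 then gives $I-I^{\rm env}\le\Gamma/2$ for all sufficiently small $\varepsilon$ and $\alpha$.

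*The activation.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to a constant $\theta\in(0,1)$ on $[1,\infty)$. Define

$$
f(x)=b\,\chi\big(b(x-b)\big),\qquad V(z)=\int_0^z(1-\chi),\qquad\mu=\int_0^\infty e^{-V},\qquad p=b\,\phi(b).
$$

Note that $\mu\to\infty$ as $\theta\to1$. We let the threshold $b$ tend to infinity at fixed $\chi$.

At $\alpha_*=0$, the process $s$ is a reversible diffusion. Up to a normalizing factor that is at most $1$ and tends to $1$, its density is $\phi(x)$ for $x\le b$. At $x=b+z/b$ with $z\ge0$, it is $\phi(b)e^{-V(z)-z^2/2b^2}$. Hence $\langle f'(s)\rangle\le p$, and $\langle s^2\rangle=1+\langle sf(s)\rangle=1+p\,[\mu-1+o(1)]$. For large $b$,

$$
h(s)-h(s_0)\le\tfrac12\log\langle s^2\rangle\le\tfrac12\,p\mu . \tag{17}
$$

*The transverse entropy.* Let $\mathcal S$ denote the whole path of $s$. Jensen's inequality in Eq. (12) gives $\langle\log v(\lambda)\rangle\ge\lambda\langle f'(s)\rangle$. Since $G$ has zero trace, $\sum_{k\ge2}\lambda_k=-1$. Therefore

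$$
h(\Delta^*|s)-h(\Delta^0)=\frac12\sum_{k\ge2}\langle\log v(\lambda_k)\rangle+I(\Delta^*;\mathcal S\,|\,s)\ge-\frac p2+\mathcal K , \tag{18}
$$

where $\mathcal K=I(\Delta_2^*;\mathcal S\,|\,s)$. Write $v=v(\lambda_2)$, and let $\pi_s$ be the law of $\Delta_2^*$ given $s(0)$. Then $\mathcal K$ is the mean of the relative entropy $D(\mathcal N(0,v)\|\pi_s)$.

If $A(t)\le t/3$ for all $t$, then $v\le3/2$. The maximal ergodic inequality thus gives $P(v>3/2)\le3p$. Fix $K>0$, and let $\mathcal B$ be the set of positions $s$ for which $P(v>3/2\mid s)>e^{-K/4}$. By Markov's inequality, $P(s\in\mathcal B)\le3e^{K/4}p$.

For $\psi(u)=\frac14\min(u^2,K)$ and $s\notin\mathcal B$, we have $\int e^\psi d\pi_s\le2+1$. The variational formula for relative entropy gives

$$
D(\mathcal N(0,v)\|\pi_s)\ge\frac14\int\min(vu^2,K)\,\phi(u)\,du-\log3,\qquad s\notin\mathcal B. \tag{19}
$$

*The probability of a burst.* The reversed path $t\mapsto s(-t)$ is a copy of the same diffusion. Let $\tau$ be its first hitting time of $b$, and define

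$$
\mathcal E=\{s(0)\le b-b^{-1}\log b,\ \ \tau\le1\}.
$$

Below $b$, the diffusion is an Ornstein–Uhlenbeck process. Pickands' theorem [14] states that the centered stationary Gaussian process with covariance $e^{-|t|}$ exceeds $b$ during $[0,1]$ with probability $(1+o(1))\,b\phi(b)$. The probability that it starts above $b-b^{-1}\log b$ is $O(\phi(b))=o(p)$. Hence $P(\mathcal E)=(1+o(1))\,p$.

Before time $\tau$, we can write the reversed path on $\mathcal E$ as $e^{-t}[s(0)+\tilde B(e^{2t}-1)]$, with $\tilde B$ a Brownian motion. The event $\mathcal E$ requires $\tilde B(u)$ to reach the line $b^{-1}\log b+bu/4$, which has probability $b^{-1/2}$. Thus $P(\mathcal E\mid s(0))\le b^{-1/2}$, and

$$
P(\mathcal E,\ s\in\mathcal B)\le3e^{K/4}\,b^{-1/2}p=o(p). \tag{20}
$$

*The size of a burst.* By the strong Markov property, $z(u)=b\,[s(-\tau-u/b^2)-b]$ is independent of $\mathcal E$. It starts at $0$ and solves

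$$
dz=-[V'(z)+z/b^2]\,du+\sqrt2\,d\hat B ,
$$

with $\hat B$ a Brownian motion. As $b\to\infty$, it converges on bounded time intervals to the diffusion $z_*$ with drift $-V'$, which escapes to $-\infty$. Put $A_*=\int_0^\infty\chi'(z_*)\,du$.

The function $H(z)=e^{V(z)}\int_z^\infty e^{-V}$ is bounded and satisfies $H''-V'H'=-\chi'H$, with $H(0)=\mu$ and $H(-\infty)=1$. So $H(z_*(u))\exp\int_0^u\chi'(z_*)$ is a local martingale, dominated by a multiple of $e^{A_*}$. If $\langle e^{A_*}\rangle$ is finite, dominated convergence shows that it equals $\mu$. In either case, since $2\lambda_2>1$, Jensen's inequality gives

$$
\langle e^{2\lambda_2A_*}\rangle\ge\mu^{2\lambda_2}. \tag{21}
$$

On $\mathcal E$, we have $v\ge e^{-4}e^{2\lambda_2A(2)}$ and $A(2)\ge\int_0^{b^2}\chi'(z)\,du$. We apply Eq. (19) on $\mathcal E\cap\{s\notin\mathcal B\}$, and use $D\ge0$ elsewhere. We let $b\to\infty$, using Eq. (20) and Fatou's lemma, and then let $K\to\infty$. With Eq. (21), this gives $\liminf\mathcal K/p\ge\mu^{2\lambda_2}/(4e^4)-\log3$. Combining Eqs. (13), (17) and (18),

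$$
\limsup_{b\to\infty}\frac\Gamma p\le\frac{N-1}2\,\mu+\frac12+\log3-\frac{\mu^{2\lambda_2}}{4e^4}. \tag{22}
$$

Because $2\lambda_2>1$, the right-hand side is negative when $\theta$ is close enough to $1$. Choosing such a $\theta$, and then a large $b$, proves Theorem 3(b). ∎

## VI. Discussions

We have identified the part of the linear sign rule that survives saturation. In a pair or a complete network with a sigmoidal activation, excitation broadens each particle's distribution and reduces their mean-square differences. The total information then exceeds the environmental one. This improves the general bound $\Xi\ge-I^{\rm int}-I^{\rm env}$ to the sharp bound $\Xi>-I^{\rm int}$, which does not depend on the bath.

Other networks can mask the environment in two ways. Unequal inputs do so even with linear forces, and the loss diverges logarithmically at low temperature. Equal inputs remove this mechanism, but if $\lambda_2>1/2$, rare nonlinear bursts can separate the particles more than they broaden the marginals. The resulting threshold is distinct from the loss of synchronization. In our example, the transverse Lyapunov exponents $\lambda_k\langle f'(s)\rangle-1$ are all close to $-1$.

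Two restrictions should be kept in mind. First, Theorem 3 concerns the limit $\varepsilon\to0$ at fixed activation and bath. We have not shown that $\lambda_2\le1/2$ prevents masking at every temperature. Second, the violation constructed above the threshold relies on very rare events. It establishes that the threshold is exact, but leaves open how large masking can be in a regular network. Directed networks, and the corresponding upper bounds for inhibitory activations, also remain to be studied.

## References

[1] T. Tetzlaff, M. Helias, G. T. Einevoll, and M. Diesmann, Decorrelation of neural-network activity by inhibitory feedback, PLoS Comput. Biol. **8**, e1002596 (2012).

[2] G. Nicoletti and D. M. Busiello, Mutual information disentangles interactions from changing environments, Phys. Rev. Lett. **127**, 228301 (2021).

[3] G. Nicoletti and D. M. Busiello, Mutual information in changing environments: Nonlinear interactions, out-of-equilibrium systems, and continuously varying diffusivities, Phys. Rev. E **106**, 014153 (2022).

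[4] G. Nicoletti and D. M. Busiello, Information interference driven by environmental activity, arXiv:2410.06057 (2024).

[5] A. Marchetti, D. M. Busiello, and G. Nicoletti, Emergence of information interference in stochastic systems with non-diagonal noise and switching environments, arXiv:2605.13556 (2026).

[6] F. S. Abril-Bermúdez, D. N. Fisher, J.-B. Gramain, and F. J. Pérez-Reche, Environment-driven emergence of higher-order collective behavior, arXiv:2602.15256 (2026).

[7] R. S. Calsaverini and R. Vicente, An information-theoretic approach to statistical dependence: Copula information, EPL **88**, 68003 (2009).

[8] D. V. Foster and P. Grassberger, Lower bounds on mutual information, Phys. Rev. E **83**, 010101(R) (2011).

[9] I. Nourdin and F. G. Viens, Density formula and concentration inequalities with Malliavin calculus, Electron. J. Probab. **14**, 2287 (2009).

[10] I. Chueshov and M. Scheutzow, On the structure of attractors and invariant measures for a class of monotone random systems, Dyn. Syst. **19**, 127 (2004).

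[11] L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, Phys. Rev. Lett. **80**, 2109 (1998).

[12] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[13] P. Ashwin, J. Buescu, and I. Stewart, Bubbling of attractors and synchronisation of chaotic oscillators, Phys. Lett. A **193**, 126 (1994).

[14] J. Pickands III, Upcrossing probabilities for stationary Gaussian processes, Trans. Amer. Math. Soc. **145**, 51 (1969).
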